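# Deconvolution through layered, time-varying skin: sharp logarithmic rates for transdermal blood alcohol monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a blood alcohol curve from readings at the skin surface. The diffusivity of the skin is a known function of depth and time, assumed only to be measurable and to lie between two positive constants. We first show that $O(1/h)$ noise-free readings from any time window of length $h$ can be combined, with weights of total size $e^{O(1/h)}$, into a positive average of the blood alcohol over that window, up to an exponentially small remainder. For bounded $\beta$-Hölder curves, $0<\beta\le1$, and $n$ equally spaced readings with Gaussian errors, the minimax uniform risk and the optimal width of honest confidence bands over the whole record then have order $(\log n)^{-\beta}$ for every such skin. On an interior time interval, the classical rate $(\log n)^{-2\beta}$ of the sideways heat equation is attained when the diffusivity varies with depth alone or with time alone. We prove that arbitrarily small joint variation can destroy this rate. For every $\kappa>1$ there is a diffusivity with values in $[1,\kappa]$ for which no method improves on $(\log n)^{-\gamma\beta}$ on that interval, where $\gamma=1+1/(1+c_0(\kappa-1))$ and $c_0>0$ is an absolute constant. Hence $\beta$ is the best exponent valid for all skins, even for retrospective reconstruction.

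*Key words and phrases:* blood alcohol, sideways heat equation, measurable coefficients, total positivity, minimax rate, uniform confidence bands.

## 1 Introduction and background

A wearable biosensor records transdermal alcohol concentration (TAC), while the quantity of interest is the concentration in blood or breath (BrAC). The two are linked by diffusion through the skin. Skin is layered, and its transport properties respond to temperature, hydration and blood flow while the sensor is being worn. We ask how accurately BrAC can be recovered when both kinds of variation are present.

Allayioti et al. (2020) developed inference for a diffusion model with two constant parameters. They work at a fixed discretization of the equation, and their confidence bands cover a regularized, finite dimensional approximation of the BrAC curve. They report instability near the end of the record, and propose letting the parameters depend on subject and environmental covariates. When those covariates change during an episode, TAC is no longer a convolution of BrAC, and Fourier methods do not apply.

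With constant coefficients the inverse problem is the sideways heat equation. At noise level $\varepsilon$, an input of smoothness $\beta$ can be recovered with error of order $(\log 1/\varepsilon)^{-2\beta}$; see Carasso (1982) and Tautenhahn (1997) for the $L^2$ theory. The statistical theory of Laplace deconvolution in Abramovich et al. (2013) assumes that the kernel vanishes to finite order at the origin, which excludes diffusion. For variable coefficients, stability is usually derived from Carleman estimates, which need regularity of the diffusivity (Vessella, 2008; Koch and Tataru, 2009). Measurable diffusivities independent of time are treated, for control problems, by Alessandrini and Escauriaza (2008) and Martin et al. (2016). Zhu (2026) and Wang and Zhang (2026) prove observability in the presence of bounded space-time potentials.

In this paper the diffusivity is known, measurable in depth and time, and bounded between positive constants. For $\beta$-Hölder curves with $0<\beta\le 1$, and $n$ equally spaced readings with Gaussian errors, we obtain the following orders. They apply both to the minimax uniform risk and to the optimal width of confidence bands for the true curve.

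| Diffusivity | Times covered | Order |
|---|---|---|
| any | whole record | exactly $(\log n)^{-\beta}$ |
| a function of time multiplied by a function of depth | interior interval | at most $(\log n)^{-2\beta}$ |
| a suitable one with values in $[1,\kappa]$ | interior interval | at least $(\log n)^{-\gamma_\kappa\beta}$ |

Here, for an absolute constant $c_0>0$,
$$\gamma_\kappa=1+\frac1{1+c_0(\kappa-1)},\qquad \kappa>1. \tag{1}$$
Since $\gamma_\kappa<2$ for every $\kappa>1$, the classical exponent is unstable under uniformly small perturbations of the diffusivity. Since $\gamma_\kappa\to1$ as $\kappa\to\infty$, no exponent better than that of the first row holds for all skins, even on an interval followed by a long stretch of further readings. The loss occurs although the skin is known exactly, so calibration cannot remove it.

Sections 1.1 and 1.2 specify the model and the measures of accuracy. In Section 2 we use total positivity to construct local averages of BrAC from TAC. In Section 3 we construct solutions that decay faster than exponentially in depth, uniformly in time. Section 4 applies both results to the stability of the deconvolution, and Section 5 gives the statistical conclusions. The main results are Theorems 2.1, 4.1 and 5.1.

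### 1.1 Diffusion model

Let $u(t,\zeta)$ be the ethanol concentration at time $t\in[0,T]$ and depth $\zeta\in[0,1]$, with the sensor at $\zeta=0$ and the blood at $\zeta=1$. For a bounded measurable BrAC curve $\mu$, let $u\in L^2(0,T;H^1)\cap C([0,T];L^2)$ be the weak solution of
$$\partial_tu=\partial_\zeta\big(a(t,\zeta)\partial_\zeta u\big),\quad a\,\partial_\zeta u\big|_{\zeta=1}=g(t)\mu(t),\quad a\,\partial_\zeta u\big|_{\zeta=0}=r(t)u(t,0),\quad u(0,\cdot)=0. \tag{2}$$
The TAC is $f_\mu(t)=u(t,0)$, which is linear in $\mu$. A *skin* is a triple $(a,g,r)$ of measurable functions such that, for some $\Lambda\ge1$,
$$\Lambda^{-1}\le a\le\Lambda,\qquad \Lambda^{-1}\le g\le\Lambda,\qquad 0\le r\le\Lambda. \tag{3}$$
The model of Allayioti et al. (2020), before discretization, is the case $(a,g,r)\equiv(q_1,q_2,1)$.

### 1.2 Observations and measures of accuracy

Fix $R>0$ and $\beta\in(0,1]$, and let
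$$\mathcal H=\{\mu:[0,T]\to[0,R]\ :\ |\mu(s)-\mu(t)|\le R|s-t|^\beta\text{ for all }s,t\}.$$
Write $\|\cdot\|_I$ for the supremum norm on an interval $I\subset[0,T]$, always taken to have positive length. The modulus of stability of a skin is
$$\Omega_I(\varepsilon)=\sup\big\{\|\mu-\tilde\mu\|_I:\ \mu,\tilde\mu\in\mathcal H,\ \|f_\mu-f_{\tilde\mu}\|_{[0,T]}\le\varepsilon\big\}.$$

The data are
$$y_j=f_\mu(jT/n)+\epsilon_j,\qquad j=1,\dots,n, \tag{4}$$
with independent $\mathcal N(0,\sigma^2)$ errors. The skin and $\sigma>0$ are known. Let
$$\mathrm{Risk}_n(I)=\inf_{\hat\mu}\sup_{\mu\in\mathcal H}E_\mu\|\hat\mu-\mu\|_I .$$
Fix $\alpha\in(0,1/2)$. A band $[\underline\mu,\overline\mu]$ is *honest* if, for every $\mu\in\mathcal H$, it contains $\mu$ throughout $I$ with probability at least $1-\alpha$. Let $\mathrm{Width}_n(I)$ be the infimum over honest bands of $\sup_{\mu\in\mathcal H}E_\mu\|\overline\mu-\underline\mu\|_I$.

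The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Local averages: Positivity, size, and loss of memory

### 2.1 Set up and summary of results

In this section constants depend only on $\Lambda$ and $T$.

**Theorem 2.1.** *For every skin satisfying (3) and every window $W=[s_0,s_0+h]\subset[0,T]$, there are an integer $N\le C/h$, times $t_0,\dots,t_N\in W$, weights with $\sum_i|\lambda_i|\le e^{C/h}$, and a probability density $w$ on $W$, such that for every bounded measurable $\mu$,*
$$\Big|\sum_{i=0}^N\lambda_if_\mu(t_i)-\int_Ww(s)\mu(s)\,ds\Big|\le e^{-1/h}\,\|u(s_0,\cdot)\|_{L^1}. \tag{5}$$

The function $w$ is an averaging kernel in the sense of Backus and Gilbert (1968). It is nonnegative and supported in the window from which the readings are taken. A large value of the sum in (5) therefore certifies that BrAC was large somewhere in $W$, with no smoothness assumption.

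The proof imposes $N$ linear conditions on the $N+1$ weights. These conditions reduce the influence of the state at time $s_0$ by a factor $e^{-cN^2h}$. By total positivity they also force $w$ to have one sign. A determinant bound shows that normalizing $w$ costs only $e^{CN}$.

We use the following standard facts. For a relatively open interval $B\subset[0,1]$, let $p^B(t,\zeta;s,\xi)$ be the transition kernel of (2) on $B$ with $\mu=0$ and with absorption at those endpoints that do not belong to $B$. Put $p=p^{[0,1]}$, and set these kernels to zero for $t\le s$.

**(K1)** For $s<t$ and $\zeta,\xi\in B$, the kernel $p^B$ is continuous and positive and satisfies the Chapman–Kolmogorov equation. Moreover $\int p\,d\zeta\le1$ and
$$p^B\le p\le C(t-s)^{-1/2}\exp\big(-c(\zeta-\xi)^2/(t-s)\big).$$

**(K2)** If $\ell\le c$, $B=(b,b+5\ell)\cap[0,1]$, $\zeta,\xi\in[b+\ell,b+4\ell]\cap[0,1]$ and $\ell^2\le t-s\le3\ell^2$, then $p^B(t,\zeta;s,\xi)\ge c/\ell$.

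**(K3)** For some $\theta=\theta(\Lambda)\in(0,1)$ we have $\|f_\mu\|_{C^\theta[0,T]}\le C\|\mu\|_{[0,T]}$.

For $r=0$, (K1) and (K2) follow by even reflection from the bounds for free and Dirichlet kernels in Aronson (1968) and Fabes and Stroock (1986). By Duhamel's formula, a nonzero $r$ decreases the kernel by at most $C\int_s^t(t-v)^{-1/2}(v-s)^{-1/2}dv\le C$. This preserves (K2) for small $\ell$, and positivity follows by chaining such bounds. For (K3), the even extension of $u$ across $\zeta=0$, continued by zero to $t<0$, is a bounded solution of $\partial_tu=\partial_\zeta(a\partial_\zeta u-rf_\mu\operatorname{sgn}\zeta)$. The interior Hölder estimate therefore applies (Ladyženskaja et al., 1968, Chapter III, §10).

With $K(t,s)=p(t,0;s,1)$, which is bounded by (K1), we have for $t>s_0$
$$f_\mu(t)=\int_0^1p(t,0;s_0,\xi)u(s_0,\xi)\,d\xi+\int_{s_0}^tK(t,s)g(s)\mu(s)\,ds. \tag{6}$$

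### 2.2 Determinants of the transition kernel

Call $\mathbf z\in[0,1]^d$ *ordered* if $z_1<\dots<z_d$, and let
$$P(t,\mathbf z;s,\mathbf y)=\det\big[p(t,z_i;s,y_j)\big]_{i,j\le d}.$$
Empty determinants equal one. The first lemma is a form of the theorem of Karlin and McGregor (1959). We include a proof valid for measurable coefficients.

**Lemma 2.1.** *For $s<t$ and ordered $\mathbf y,\mathbf z$ we have $P(t,\mathbf z;s,\mathbf y)>0$. If $y_i,z_i\in B_i$ for disjoint relatively open intervals $B_1,\dots,B_d$, then*
$$P(t,\mathbf z;s,\mathbf y)\ge\prod_{i=1}^dp^{B_i}(t,z_i;s,y_i). \tag{7}$$

*Proof:* Take disjoint intervals $B_j\ni y_j$ and nonnegative $\varphi_j\in L^2$ supported in $B_j$. Let $u_j$ and $v_j$ be the evolutions of $\varphi_j$ from time $s$ under $p$ and $p^{B_j}$. The function $F(t,\mathbf z)=\det[u_j(t,z_i)]$ is a weak solution of
$$\partial_tF=\sum_i\partial_{z_i}\big(a(t,z_i)\partial_{z_i}F\big) \tag{8}$$
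on the cube, with the homogeneous boundary conditions of (2) in each variable.

On the ordered region $F$ has initial value $\prod_i\varphi_i(z_i)\ge0$, and it vanishes on the walls $z_i=z_{i+1}$. The weak maximum principle gives $F\ge0$ there. The product $\prod_iv_i(t,z_i)$ solves (8) on $B_1\times\dots\times B_d$, has the same initial value, and vanishes on the absorbing faces. A second application gives $F\ge\prod_iv_i$ on this box. Letting $\varphi_j$ tend to the unit mass at $y_j$ proves (7), and also that $P\ge0$ for all ordered arguments.

Finally, join $\mathbf y$ to $\mathbf z$ by a line segment, divided into steps so short that (7) applies to each. By the Cauchy–Binet formula, $P$ satisfies the Chapman–Kolmogorov equation on ordered configurations. Continuity then gives $P>0$. $\square$

We next allow particles to enter and leave at different times, as in the path formula of Lindström (1973). Take as *sources* the points $(s_0,\xi_1),\dots,(s_0,\xi_d)$, where $d\ge0$ and $\boldsymbol\xi$ is ordered, followed by finitely many points $(\sigma_1,1),(\sigma_2,1),\dots$ with $s_0<\sigma_1<\sigma_2<\cdots$. Take equally many *sinks* $(\tau_1,0),(\tau_2,0),\dots$ with $s_0<\tau_1<\tau_2<\cdots$. Let
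$$\Delta=\det\big[p(\text{sink}_i;\text{source}_j)\big].$$

**Lemma 2.2.** *If the $i$th sink is strictly later than the $i$th source for every $i$, then $\Delta>0$. Otherwise $\Delta=0$.*

*Proof:* If the condition fails at $i$, the first $i$ rows are supported in the first $i-1$ columns, so $\Delta=0$.

Suppose it holds. For $t>s_0$ define $F(t,\mathbf z)$ to be the following determinant of values of $p$. Its columns are the sources strictly before $t$. Its rows are the sinks strictly before $t$, followed by as many points $(t,z_1),(t,z_2),\dots$ as make the matrix square. Then $\Delta$ is the value of $F$ at the last sink.

Let $s_0<s<t$, with no source or sink time in $(s,t)$. We claim that
$$F(t,\mathbf z)=\int_{\mathbf y\text{ ordered}}P(t,\mathbf z;s,\mathbf y^+)\,F(s,\mathbf y^-)\,d\mathbf y. \tag{9}$$
Here $\mathbf y^+=(\mathbf y,1)$ if $s$ is a source time, $\mathbf y^-=(0,\mathbf y)$ if $s$ is a sink time, and otherwise each equals $\mathbf y$.

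To see this, write each entry in the row $(t,z_i)$ as an integral of $p(t,z_i;s,y)$ against a measure in $y$. The measure is $p(s,y;\text{source})\,dy$ for a source before $s$, and the unit mass at $1$ for a source at time $s$. Apply the Cauchy–Binet formula to these rows. A source at time $s$ has zero entries in the sink rows, so it forces the last integration variable to equal $1$, and its column drops out with a plus sign. A sink at time $s$ supplies the row $(s,0)$. This proves (9).

Up to and including the first source or sink time after $s_0$, we have $F(t,\mathbf z)=P(t,\mathbf z;s_0,\boldsymbol\xi)>0$. Lemma 2.1 and (9) propagate positivity to the last sink. $\square$

### 2.3 Construction of the weights

The next lemma chooses the reading times.

**Lemma 2.3.** *Let $N\ge C$ be an integer and $[s_1,s_1+1/N]\subset[0,T]$. There are times $t_0<\dots<t_N$ in $[s_1+cN^{-2},s_1+1/N]$ such that, for all real $\lambda_0,\dots,\lambda_N$,*
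$$\int_{s_1}^{t_N}\Big|\sum_i\lambda_iK(t_i,s)\Big|\,ds\ge e^{-CN}\sum_i|\lambda_i|. \tag{10}$$

*Proof:* Put $M=2N+2$ and $\ell=1/(5M)$. For $1\le j\le M$ choose
$$\sigma_j\in J_j=[s_1+10j\ell^2,\ s_1+(10j+1)\ell^2].$$
Set $\theta_{5j}=\sigma_j$, and set $\theta_m=s_1+2m\ell^2$ for the other indices $5\le m\le10M$. Consecutive times differ by between $\ell^2$ and $3\ell^2$, and $\theta_{10M}<s_1+1/M$. Let $\tau_i=\theta_{5i+5M}$ for $1\le i\le M$. These times do not depend on the $\sigma_j$.

Iterating (9) along the $\theta_m$ expresses $\det[K(\tau_i,\sigma_j)]$ as the integral of a nonnegative function of the positions of $M$ particles. Particle $j$ starts at depth $1$ at step $5j$ and ends at depth $0$ at step $5j+5M$. Restrict its position at each intermediate step $m$ to lie within $\ell/2$ of $x_{j,m}=1-(m-5j)\ell$.

For the move from step $m$ to step $m+1$, the intervals $(x_{j,m}-3\ell,x_{j,m}+2\ell)\cap[0,1]$ belonging to different particles are disjoint. By (7) and (K2), each particle contributes at least $c/\ell$ per move. Each particle makes $5M$ moves and has $5M-1$ positions, each integrated over a length $\ell$. Hence
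$$\det[K(\tau_i,\sigma_j)]\ge c^{5M^2}.$$

Let $A_{ij}=\int_{J_j}K(\tau_i,s)\,ds$. Integrating the last bound gives $\det A\ge e^{-CM^2}$, while $\|A\|\le CM\ell^2\le1$. The determinant is at most the $(N+1)$st largest singular value raised to the power $M-N$, so that singular value is at least $e^{-CN}$. It follows that every $N$-dimensional subspace is at distance at least $M^{-1/2}e^{-CN}$ from some row of $A$.

Choose $N+1$ rows $A_0,\dots,A_N$ spanning the largest volume, and let $t_0<\dots<t_N$ be their times. By maximality, each chosen row is at least as far from the span of the other $N$ as any row of $A$ is. Therefore
$$\Big\|\sum_i\lambda_iA_i\Big\|_2\ge M^{-1/2}e^{-CN}\max_i|\lambda_i|.$$
The left side of (10) is at least $\|\sum_i\lambda_iA_i\|_1$, which proves the lemma. $\square$

The conditions on the weights come from the contraction of volumes, an argument familiar from Constantin and Foias (1985).

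**Lemma 2.4.** *Let $s_1=s_0+h/2\le T$ and $e_\xi=p(s_1,\cdot\,;s_0,\xi)$. For each $N\ge1$ there are points $\xi_1<\dots<\xi_N$ in $[0,1]$ such that*
$$\sup_{\xi\in[0,1]}\operatorname{dist}_{L^2}\big(e_\xi,\operatorname{span}(e_{\xi_1},\dots,e_{\xi_N})\big)\le Ch^{-1/4}e^{-cN^2h}. \tag{11}$$

*Proof:* Choose $N+1$ distinct points successively, with $\xi_j$ maximizing the distance $d_j$ from $e_{\xi_j}$ to the span of its predecessors. Then $d_1\ge\dots\ge d_{N+1}$, and $d_1\cdots d_{N+1}=V(s_1)$, where $V(t)$ is the volume spanned in $L^2$ by the functions $p(t,\cdot\,;s_0,\xi_j)$.

The function $F(t,\mathbf z)=\det[p(t,z_i;s_0,\xi_j)]$ solves (8), and $\|F(t)\|_2^2=(N+1)!\,V(t)^2$. It is antisymmetric, so its cosine expansion contains only terms with distinct frequencies. Thus
$$\|\nabla F\|_2^2\ge\pi^2(0^2+1^2+\dots+N^2)\|F\|_2^2\ge N^2(N+1)\|F\|_2^2.$$
The energy inequality on $[s_0+h/4,s_1]$, Hadamard's inequality and (K1) now give
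$$V(s_1)\le(Ch^{-1/4})^{N+1}e^{-cN^2(N+1)h}.$$
Since $d_{N+1}\le V(s_1)^{1/(N+1)}$, the first $N$ points, arranged in increasing order, satisfy (11). $\square$

*Proof of Theorem 2.1:* Let $s_1=s_0+h/2$ and $N=\lceil C_0/h\rceil$, with $C_0\ge2$ large. Take the times $t_i$ from Lemma 2.3 and the points $\xi_j$ from Lemma 2.4. Let $Q$ be the $(N+1)\times N$ matrix $[p(t_i,0;s_0,\xi_j)]$, and define the weights by
$$\sum_i\lambda_ix_i=\det[\,Q\mid x\,],\qquad x\in\mathbb R^{N+1}.$$

By Lemma 2.2 the $N\times N$ minors of $Q$ are positive, so the weights are nonzero. The same lemma, with the additional source $(s,1)$, shows that
$$w(s)=g(s)\sum_i\lambda_iK(t_i,s)\ge0\qquad\text{for all }s>s_0.$$
By (10) we may multiply the weights by a positive number so that $\int_Ww=1$, and then $\sum_i|\lambda_i|\le e^{CN}$.

By (6), the difference in (5) equals $\int\phi(\xi)u(s_0,\xi)\,d\xi$, where
$$\phi(\xi)=\sum_i\lambda_ip(t_i,0;s_0,\xi)=\langle v,e_\xi\rangle,\qquad v=\sum_i\lambda_ip(t_i,0;s_1,\cdot).$$
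From (K1), $\|v\|_2\le CN^{1/2}e^{CN}$. Also $\phi(\xi_j)=0$ for each $j$, because it is a determinant with a repeated column. Hence (11) and $1/h\le N$ give
$$\sup|\phi|\le\exp(CN-cN^2h)\le\exp\big((C-cC_0)N\big),$$
with $c$ and $C$ independent of $C_0$. For large $C_0$ this is at most $e^{-N}\le e^{-1/h}$. $\square$

## 3 Rapidly decaying solutions on the half line

In this section $x\ge0$ denotes distance from the blood. We consider weak solutions of
$$U_t=(aU_x)_x\quad(t\in\mathbb R,\ x>0),\qquad -aU_x\big|_{x=0}=m(t). \tag{12}$$
For $\kappa,\gamma>1$, call $(\kappa,\gamma)$ *attainable* if there are a measurable $a$ with values in $[1,\kappa]$, a bounded Lipschitz input $m\not\equiv0$, a solution $U$ and a constant $c>0$ such that, for all large $L$,
$$\iint_{\{x\ge L^{\gamma/2}\}\cup\{|t|\ge L^{\gamma-1}\}}U^2\,dx\,dt\le e^{-cL}. \tag{13}$$
Increasing $\kappa$ or $\gamma$ preserves attainability.

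**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that $(\kappa,\gamma_\kappa)$ is attainable for every $\kappa>1$, with $\gamma_\kappa$ as in (1).*

For $\gamma<2$, (13) expresses decay like $\exp(-cx^{2/\gamma})$ over the whole time axis. When $a$ is constant, the Fourier transform in $t$ shows that no nonzero solution decays this fast. We give separate constructions for small and large values of the contrast $\kappa$.

### 3.1 Small contrast

We begin with a thermal wave whose frequency increases slowly away from the origin. As in the counterexamples of Miller (1974), the coefficient is then read off from the solution.

**Lemma 3.1.** *There is an absolute constant $c_1>0$ such that $(\kappa,\,2-c_1\min(\kappa-1,1))$ is attainable for every $\kappa>1$.*

*Proof:* Let $0<\delta\le\delta_0$, where $\delta_0\le1/4$ is a small absolute constant. Define the smooth function $\rho(t,x)\ge1$ by
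$$\rho^{-2}+x^2\rho^{-2(1-\delta)}+t^2\rho^{-2(1-2\delta)}=1,$$
and put $k=\rho^\delta$. Then $\omega=(\omega_0,\omega_1,\omega_2)=(1,kx,k^2t)/\rho$ lies on the unit sphere. With $E=1-\delta\omega_1^2-2\delta\omega_2^2\ge1/2$, differentiation gives
$$d\rho=\frac{\omega_1k\,dx+\omega_2k^2dt}{E},\qquad dk=\delta k\omega_0\,d\rho,\qquad d\omega_0=-\omega_0^2\,d\rho,$$
$$d\omega_1=\omega_0\big(k\,dx-(1-\delta)\omega_1d\rho\big),\qquad d\omega_2=\omega_0\big(k^2dt-(1-2\delta)\omega_2d\rho\big).$$
Let $\mathcal T$ stand for any smooth function of $(\omega,\delta)$ on the compact set $S^2\times[0,\delta_0]$. Such functions are bounded uniformly in $\delta$. By the formulas above, their class is preserved by $k^{-1}\partial_x$ and $k^{-2}\partial_t$.

Set
$$S=2ik^2t-(1+i)kx-\delta\rho,\qquad V=\operatorname{Re}e^S.$$
Since
$$dS=2ik^2dt-(1+i)k\,dx+\delta\big(4i\omega_2-(1+i)\omega_1-1\big)d\rho,$$
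we have
$$S_t=k^2(2i+\delta\mathcal T),\qquad S_x=k(-1-i+\delta\mathcal T),\qquad S_t-S_x^2-S_{xx}=\delta k^2\mathcal T.$$
For small $\delta_0$ the phase $\Theta=\operatorname{Im}S+\arg S_t$ is smooth, and
$$V_t=|S_te^S|\cos\Theta,\qquad \Theta_x=k(-1+\delta\mathcal T),\qquad\Theta_t=k^2(2+\delta\mathcal T).$$

We now correct $V$ so that its time derivative and its second space derivative have the same zeros. Let
$$v=V+b\cos^2\Theta,\qquad b=\frac{V_t-V_{xx}}{2\Theta_x^2}=\delta\operatorname{Re}(\mathcal Te^S).$$
Then $|\partial_x^j\partial_t^lb|\le C_{jl}\,\delta k^{j+2l}|e^S|$. Using $V_{xx}+2b\Theta_x^2=V_t$, we compute
$$v_t=V_t+\cos\Theta\,\big[b_t\cos\Theta-2b\Theta_t\sin\Theta\big],$$
$$v_{xx}=V_t+\cos\Theta\,\big[(b_{xx}-4b\Theta_x^2)\cos\Theta-(4b_x\Theta_x+2b\Theta_{xx})\sin\Theta\big].$$
Thus each of $v_t$ and $v_{xx}$ equals $k^2|e^S|\cos\Theta$ times a smooth factor $2+O(\delta)$, with an absolute implied constant. Let $a$ be the ratio of the first factor to the second. Then $v_t=av_{xx}$ everywhere, and $|a-1|\le C\delta$.

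The function $U=v_x$ solves (12) with $m(t)=-v_t(t,0)$. This input is not identically zero, since $\Theta_t>0$. For $x\ge0$ we have $|e^S|\le e^{-\delta\rho}$, so each derivative of $v$ is bounded by a constant multiple of a power of $\rho$ times $e^{-\delta\rho}$. In particular $m$ is bounded and Lipschitz. Since
$$\rho\ge\max\big(x^{1/(1-\delta)},\,|t|^{1/(1-2\delta)}\big),$$
(13) holds with $\gamma=2-2\delta$.

Finally, replacing $t$ by $t/(1-C\delta)$ preserves (13) and puts the coefficient in $[1,(1+C\delta)/(1-C\delta)]$. This interval lies in $[1,\kappa]$ when $\delta$ is a small absolute multiple of $\min(\kappa-1,1)$. $\square$

### 3.2 Large contrast

Here $a$ takes only the values $1$ and $\kappa$, and the region of high diffusivity advances from the blood side. At each stage the input nearly cancels the ethanol behind the front, before much of it can move ahead. Each stage consists of a period of control followed by a period of free decay, as in Lebeau and Robbiano (1995).

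In this subsection $\|\cdot\|$ is the norm of $L^2(0,\infty)$. We use the trace inequality
$$\varphi(0)^2\le2\int_0^1(\varphi^2+\varphi'^2). \tag{14}$$

**Lemma 3.2.** *There are absolute constants $A$ and $N_{\min}$ with the following property. Let $a=\kappa$ on $(0,D)$ and $a=1$ on $(D,\infty)$. Let $v\in L^2$ be supported in $[0,D]$, let $N\ge N_{\min}$ be an integer, and put $\tau=AD^2/(\kappa N)$. Then there is a Lipschitz input $m$ on $\mathbb R$, supported in $[0,\tau]$, with*
$$\|m\|_\infty+\kappa^{-1}D^2\|m'\|_\infty\le\kappa D^{-3/2}e^{3N}\|v\|,$$
*such that the solution of (12) for $t\ge0$ with $U(0)=v$ satisfies $\|U(\tau)\|\le e^{-13N}\|v\|$.*

*Proof:* Measure $x$ in units of $D$, time in units of $D^2/\kappa$, and the input in units of $\kappa/D$. Then $a=1$ on $(0,1)$ and $\tau=A/N$. Normalize $\|v\|=1$ in the new variable. The required bound on the input becomes $\|m\|_\infty+\|m'\|_\infty\le e^{3N}$.

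Use the eigenfunction expansion of the Neumann operator $-\partial_xa\partial_x$, with generalized eigenfunctions equal to one at $x=0$. On $(0,1)$ these are $\cos(x\sqrt z)$, $z\ge0$. By (14), the spectral measure $\varrho$ satisfies $\int(1+z)^{-1}d\varrho\le2$. The transform of $U(\tau)$ is
$$\widehat U(z)=e^{-z\tau}\Big(G(z)+\int_0^\tau e^{zs}m(s)\,ds\Big),\qquad G(z)=\int_0^1v(x)\cos(x\sqrt z)\,dx.$$
It therefore suffices to make $\sup_{z\ge0}\sqrt{2(1+z)}\,|\widehat U(z)|\le e^{-13N}$. The function $G$ is entire, with $|G(z)|\le e^{\sqrt{|z|}}$, and $|G|\le1$ on $[0,\infty)$.

Let $\chi$ be the symmetric tent function on $[0,1]$ with integral one, and let $X(w)=\int_0^1w^s\chi(s)\,ds$. On the disc $|w-1|\le1/2$ we have $|\log w|\le1$ and $\operatorname{Re}X\ge1/3$. Hence
$$H(w)=G(N^2\log w)/X(w)$$
is analytic and bounded by $3e^N$ there. Write its Taylor polynomial of degree $N-1$ about $w=1$ as $Q(w)=\sum_{i<N}b_iw^i$. Cauchy's estimates give $\sum_i|b_i|\le3e^N\sum_{i<N}4^i\le(4e)^N$. Take
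$$m(s)=-N^2\sum_{i<N}b_i\,\chi(N^2s-i).$$
This input is supported in $[0,1/N]$, and $\|m\|_\infty+\|m'\|_\infty\le6N^4(4e)^N\le e^{3N}$ for large $N$. Also
$$\int e^{zs}m(s)\,ds=-Q(w)X(w),\qquad w=e^{z/N^2}.$$

Let $\vartheta=e^{-20}$ and $A=2+20/\vartheta$. For $0\le z\le\vartheta N^2$ we have $0\le w-1\le2\vartheta$, so
$$|\widehat U(z)|\le|X(w)|\,|H(w)-Q(w)|\le12(4e\vartheta)^N.$$
For $z\ge\vartheta N^2$, using $1+z\le Ne^{z/N}$,
$$\sqrt{1+z}\,|\widehat U(z)|\le2\sqrt{1+z}\,(4e)^Ne^{-z(A-1)/N}\le2\sqrt N(4e)^Ne^{-20N}.$$
Both bounds suffice when $N$ is large. $\square$

**Lemma 3.3.** *If $\eta=1000A/\kappa\le1/4$, then $(\kappa,1/(1-\eta))$ is attainable.*

*Proof:* For $j\ge0$ put
$$D_j=2^j,\qquad N_j=\lceil N_*4^{(1-\eta)j}\rceil,\qquad\tau_j=\frac{AD_j^2}{\kappa N_j},$$
where $N_*\ge N_{\min}$ is so large that $A\kappa\sum_je^{-2N_j}\le1/2$. Let $t_0=1/(1000N_*)$ and $t_{j+1}=t_j+\tau_j$. Then $t_j\to\infty$ and $N_{j+1}\le4N_j$. Since $\tau_j\le\eta4^{\eta j}t_0$ and $1+\eta\le4^\eta$, induction gives
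$$t_j\le4^{\eta j}t_0. \tag{15}$$

Set $a=\kappa$ on $[t_j,t_{j+1})\times(0,D_j)$ for each $j$, and $a=1$ elsewhere. Let $U=0$ and $m=0$ for $t\le0$. On $[0,t_0]$ choose a nonzero Lipschitz input, vanishing at both ends, so small that $\int_0^{t_0}m^2\le1/2$ and $\|U(t_0)\|\le e^{-4N_0}$. We extend it inductively so that
$$\|U(t_j)\|\le e^{-4N_j},\qquad\int_0^{t_j}m^2\le\frac12+A\kappa\sum_{i<j}e^{-2N_i}\le1. \tag{16}$$

Suppose (16) holds at $j$. We first bound the part of the solution ahead of the front. Let $\psi(x)=\exp(\lambda(x-D_j/2)_+)$ with $\lambda\ge0$. Before time $t_j$ we have $a=1$ wherever $\psi'\ne0$. Test (12) with $\psi^2U$, first truncating $\psi$ at a large value, and use (14) to obtain
$$\frac d{dt}\|\psi U\|^2=-2\int a\big((\psi U)_x\big)^2+2\int a\psi'^2U^2+2mU(t,0)\le2(\lambda^2+1)\|\psi U\|^2+m^2. \tag{17}$$
Take $\lambda=D_j/(4t_j)$. Gronwall's inequality and (15) show that, for $t\le t_j$,
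$$\|U(t)\|_{L^2(D_j,\infty)}\le\exp\Big(t_j-\frac{D_j^2}{16t_j}\Big)\le e^{-30N_j}. \tag{18}$$

On $[t_j,t_{j+1}]$ use the input given by Lemma 3.2 for $v=U(t_j)\mathbf 1_{(0,D_j)}$ and $N=N_j$. The rest of $U(t_j)$ evolves freely, and its norm does not increase. Thus
$$\|U(t_{j+1})\|\le e^{-17N_j}+e^{-30N_j}\le e^{-4N_{j+1}}.$$
On this time interval,
$$|m|\le\kappa D_j^{-3/2}e^{-N_j},\qquad|m'|\le\kappa^2e^{-N_j},\qquad\int_{t_j}^{t_{j+1}}m^2\le A\kappa e^{-2N_j}.$$
This proves (16) at $j+1$, and shows that the complete input is bounded and Lipschitz.

With $\lambda=0$, inequality (17) holds at all times. Since $2\tau_j\le N_j$, it gives
$$\|U(t)\|^2\le(1+A\kappa)e^{-N_j},\qquad t_j\le t\le t_{j+1}. \tag{19}$$

Now let $\gamma=1/(1-\eta)$, and for large $L$ let $j$ be the largest integer with $4^j\le L^\gamma$. Then $D_j\le L^{\gamma/2}$, $t_j\le L^{\gamma-1}$ and $N_j\ge L/4$. By (18) and (19), the integral in (13) is at most
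$$t_je^{-60N_j}+(1+A\kappa)\sum_{i\ge j}\tau_ie^{-N_i}\le e^{-cL}.\qquad\square$$

*Proof of Theorem 3.1:* Put $\kappa_1=4000A$ and $c_0=\min(c_1,1)/\kappa_1$. For $\kappa\le\kappa_1$,
$$\gamma_\kappa\ge2-c_0(\kappa-1)\ge2-c_1\min(\kappa-1,1),$$
and Lemma 3.1 applies. For $\kappa\ge\kappa_1$ we have $1+c_0(\kappa-1)\le2\kappa/\kappa_1$. With $\eta=1000A/\kappa\le1/4$, this gives $\gamma_\kappa\ge1+2\eta\ge1/(1-\eta)$, and Lemma 3.3 applies. $\square$

## 4 Application to the stability of the deconvolution

We return to the finite layer of skin in (2).

**Theorem 4.1.** *The following bounds hold for all sufficiently small $\varepsilon>0$.*

*(a) For every skin satisfying (3),*
$$c(\log1/\varepsilon)^{-\beta}\le\Omega_{[0,T]}(\varepsilon)\le C(\log1/\varepsilon)^{-\beta},$$
*where the constants and the range of $\varepsilon$ depend only on $\Lambda,T,R$ and $\beta$.*

*(b) If the skin has $a(t,\zeta)=a_1(t)a_2(\zeta)$ with $a_1,a_2>0$, and $I\subset(0,T)$ is compact, then*
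$$\Omega_I(\varepsilon)\le C(\log1/\varepsilon)^{-2\beta}.$$

*(c) For every $\kappa>1$ and every interval $I\subset[0,T]$, there is a skin with $g\equiv r\equiv1$ and $1\le a\le\kappa$, not depending on $\varepsilon$, for which*
$$\Omega_I(\varepsilon)\ge c(\log1/\varepsilon)^{-\gamma_\kappa\beta}.$$

*In (b) and (c) the constants may also depend on $I$ and on the skin.*

For part (c) we place a rescaled copy of the solution of Theorem 3.1 in a short time window.

**Lemma 4.1.** *Fix $\kappa>1$ and let $\gamma=\gamma_\kappa$. For all large $L$ and every window $W\subset[0,T]$ of length $1/L$, there are a coefficient $a_W:W\times(0,1)\to[1,\kappa]$ and a Lipschitz input $m_W$ supported in $W$ such that*
$$c\le\|m_W\|_\infty\le C,\qquad\|m_W'\|_\infty\le CL^\gamma,\qquad\|f_{m_W}\|_{[0,T]}\le e^{-cL}.$$
*The last bound holds for every skin with $g\equiv r\equiv1$ and $1\le a\le\kappa$ that has $a=a_W$ during $W$. The constants depend only on $\kappa$ and $T$.*

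*Proof:* Let $a,m,U$ be as in Theorem 3.1. Let $\chi$ be smooth, equal to one on $[-2,2]$ and supported in $(-3,3)$, and put $\Psi(t,x)=\chi(t/L^{\gamma-1})\chi(x/L^{\gamma/2})$. Then $\Psi U$ solves (12) with input $\chi(t/L^{\gamma-1})m(t)$ and with the additional source
$$\Psi_tU-a\Psi_xU_x-(a\Psi_xU)_x.$$
By (13) and Caccioppoli's inequality, the $L^2$ norms of $\Psi_tU$, $\Psi_xU_x$ and $\Psi_xU$ are at most $Ce^{-cL}$.

Let $X=3L^{\gamma/2}$, and let $t_W$ be the midpoint of $W$. Define $\tilde u$ by
$$\tilde u(t_W+t/X^2,\ 1-x/X)=X^{-1}(\Psi U)(t,x).$$
Obtain $a_W$ and $m_W$ from $a$ and $\chi(t/L^{\gamma-1})m(t)$ by the same change of independent variables. The function $\tilde u$ is supported within time $1/(3L)$ of $t_W$ and vanishes near $\zeta=0$. The bounds on $m_W$ follow because $m$ is bounded, Lipschitz and not identically zero, and $L^{\gamma-1}\to\infty$.

Whatever the diffusivity outside $W$, the function $\tilde u$ solves (2) with input $m_W$, up to a source of norm at most $CL^Ce^{-cL}$ in $L^2(0,T;(H^1)^*)$. The energy and trace inequalities, applied to $u-\tilde u$, give $\|f_{m_W}\|_{L^2(0,T)}\le CL^Ce^{-cL}$. By (K3) the $C^\theta$ norm of $f_{m_W}$ is bounded, so
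$$\|f_{m_W}\|_{[0,T]}\le C\|f_{m_W}\|_{L^2}^{2\theta/(2\theta+1)}. \tag{20}$$
Decreasing $c$ completes the proof. $\square$

*Proof of Theorem 4.1:* For the upper bounds, let $\nu$ be a difference of two elements of $\mathcal H$ with $\|f_\nu\|_{[0,T]}\le\varepsilon$.

(a) By (K1), the solution with input $\nu$ has $L^1$ norm at most $\Lambda TR$ at all times. Theorem 2.1, applied to a window of length $h$ containing $t$, gives
$$|\nu(t)|\le2Rh^\beta+e^{C/h}\varepsilon+\Lambda TR\,e^{-1/h}. \tag{21}$$
Taking $h=2C/\log(1/\varepsilon)$ proves the upper bound.

For the lower bound take $\mu\equiv R/2$ and $\tilde\mu(t)=R/2+R(t-T+h)_+^\beta$. Both lie in $\mathcal H$ for small $h$. They differ by $Rh^\beta$ at $T$, while (K1) gives $\|f_\mu-f_{\tilde\mu}\|_{[0,T]}\le Ce^{-c/h}$. Take $h$ to be a small multiple of $1/\log(1/\varepsilon)$.

(b) The bi-Lipschitz change of time $t\mapsto\int_0^ta_1$ reduces the problem to the case $a=a(\zeta)$, with new $g,r,\Lambda,R,T$ and $I$. We use the series of the flatness method (Martin et al., 2016). Let
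$$V_0=1,\qquad V_{j+1}(\zeta)=\int_\zeta^1a(\xi)^{-1}\int_\xi^1V_j(y)\,dy\,d\xi.$$
Induction gives $0\le V_j\le\Lambda^j(1-\zeta)^{2j}/(2j)!$, and hence $|V_j|+|aV_j'|\le C^{j+1}/(2j)!$.

Choose $\chi_0\in C_c^\infty(0,T)$ with values in $[0,1]$, equal to one near $I$, and satisfying $|\chi_0^{(l)}|\le C^{l+1}(l!)^{3/2}$. For $t\in I$ and small $h$ set
$$\chi(s)=\chi_0(s)\,h^{-1}\operatorname{sinc}^4\big((s-t)/h\big),\qquad\phi(s,\zeta)=\sum_{j\ge0}(-1)^j\chi^{(j)}(s)V_j(\zeta).$$
Then $\phi_s+(a\phi_\zeta)_\zeta=0$, and at $\zeta=1$ we have $\phi=\chi$ and $a\phi_\zeta=0$. Testing (2) with $\phi$ gives
$$\int_0^T\chi g\nu\,ds=\int_0^Tf_\nu\,(r\phi-a\phi_\zeta)\big|_{\zeta=0}\,ds.$$

By Bernstein's inequality, the $i$th derivative of $h^{-1}\operatorname{sinc}^4(\cdot/h)$ has $L^1$ norm at most $C(4/h)^i$. The Leibniz rule and $(2i+2l)!\ge(2i)!\,(2l)!$ bound the right side in absolute value by
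$$\varepsilon\sum_{i,l\ge0}\frac{C^{i+l+1}h^{-i}(l!)^{3/2}}{(2i)!\,(2l)!}\le C\varepsilon\,e^{C/\sqrt h}.$$
Also $\int\chi g\ge c$ and $\int\chi(s)g(s)|s-t|^\beta ds\le Ch^\beta$. Therefore $|\nu(t)|\le Ch^\beta+C\varepsilon e^{C/\sqrt h}$, and we take $h=(2C/\log(1/\varepsilon))^2$.

(c) For $j_0$ large, choose disjoint windows $W_j\subset I$ of lengths $2^{-j}$, $j\ge j_0$. Let $a=a_{W_j}$ during $W_j$, and $a=1$ at all other times. With $L=2^j$, Lemma 4.1 shows that the $\beta$-Hölder seminorm of $m_{W_j}$ is at most $CL^{\gamma_\kappa\beta}$. For a small fixed $c'>0$, the curves
$$\mu\equiv R/2,\qquad\tilde\mu=R/2+c'L^{-\gamma_\kappa\beta}m_{W_j} \tag{22}$$
therefore lie in $\mathcal H$. They show that $\Omega_I(e^{-c2^j})\ge c\,2^{-j\gamma_\kappa\beta}$. Given $\varepsilon$, take the smallest $j$ with $e^{-c2^j}\le\varepsilon$. $\square$

The loss of the classical exponent is typical in the sense of Baire category.

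**Corollary 4.1.** *Fix $\kappa>1$ and $g\equiv r\equiv1$, and give the measurable functions $a$ with values in $[1,\kappa]$ the $L^1$ metric. For all $a$ in a dense $G_\delta$ set, and every interval $I$,*
$$\limsup_{\varepsilon\to0}\ (\log1/\varepsilon)^{\gamma_\kappa\beta}\,\Omega_I(\varepsilon)>0.$$

*Proof:* For $I$ with rational endpoints and an integer $j$, let $\mathcal O_{I,j}$ be the set of $a$ for which $\|f_{m_W}\|_{[0,T]}<2e^{-cL}$ for some $L\ge j$ and some window $W\subset I$ as in Lemma 4.1. This set is dense, because any $a$ can be replaced by $a_W$ on an arbitrarily short window.

It is also open. If $a_i\to a$ in $L^1$, then $(a_i-a)u_\zeta\to0$ in $L^2$. The energy inequality and the interpolation used in (20) then show that the corresponding TAC curves converge uniformly. By Baire's theorem the intersection of the $\mathcal O_{I,j}$ is dense, and for $a$ in it the pairs (22) give the claim. $\square$

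## 5 Inference on the BrAC curve

We form a band from all curves that fit the data, following the strict bounds approach of Stark (1992). Let $b=\lfloor\sqrt n\rfloor$, and let $\mathcal C_n$ be the set of $\nu\in\mathcal H$ such that
$$\Big|\frac1b\sum_{j\in B}\big(y_j-f_\nu(jT/n)\big)\Big|\le\sigma\sqrt{\frac{2\log(2n^2)}b} \tag{23}$$
for every set $B$ of $b$ consecutive indices. Put
$$\underline\mu(t)=\inf_{\nu\in\mathcal C_n}\nu(t),\qquad\overline\mu(t)=\sup_{\nu\in\mathcal C_n}\nu(t),\qquad\hat\mu=(\underline\mu+\overline\mu)/2, \tag{24}$$
with all three equal to $R/2$ when $\mathcal C_n$ is empty.

**Theorem 5.1.** *In model (4), with the skin known, let $\mathcal E_n(I)$ denote either $\mathrm{Risk}_n(I)$ or $\mathrm{Width}_n(I)$. For all large $n$:*

*(a) For every skin satisfying (3),*
$$c(\log n)^{-\beta}\le\mathcal E_n([0,T])\le C(\log n)^{-\beta},$$
*with constants depending only on $\Lambda,T,R,\beta,\sigma$ and $\alpha$.*

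*(b) For the skins and intervals of Theorem 4.1(b), $\mathcal E_n(I)\le C(\log n)^{-2\beta}$.*

*(c) For every $\kappa>1$ and every interval $I$, the skin of Theorem 4.1(c) has $\mathcal E_n(I)\ge c(\log n)^{-\gamma_\kappa\beta}$.*

*The upper bounds are attained by (24), and that band covers each $\mu\in\mathcal H$ on $[0,T]$ with probability at least $1-1/n$. In particular, for every interval $I$, the largest $s$ such that $\mathcal E_n(I)=O((\log n)^{-s})$ for every skin, with no restriction on its $\Lambda$, is $s=\beta$.*

*Proof:* We reduce both problems to the modulus of stability, as in Donoho (1994). There are at most $n$ constraints in (23), and the true curve violates each with probability at most $n^{-2}$. This proves the coverage claim, so the band is honest for $n\ge1/\alpha$.

Let $\nu,\nu'\in\mathcal C_n$. Every $t\in[0,T]$ is within $bT/n$ of all the sampling times in some block $B$. By (23) and (K3), for large $n$,
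$$\|f_\nu-f_{\nu'}\|_{[0,T]}\le2\sigma\sqrt{2\log(2n^2)/b}+C(b/n)^\theta\le n^{-\theta/5}.$$
Thus $\|\overline\mu-\underline\mu\|_I\le\Omega_I(n^{-\theta/5})$ for all data. Since $\|\hat\mu-\mu\|_I\le R$ always, we obtain
$$\mathcal E_n(I)\le\Omega_I(n^{-\theta/5})+R/n. \tag{25}$$

Conversely, choose $\mu,\tilde\mu\in\mathcal H$ with $\|f_\mu-f_{\tilde\mu}\|_{[0,T]}\le1/n$ and $\|\mu-\tilde\mu\|_I\ge\Omega_I(1/n)/2$. The Kullback–Leibler divergence between the two laws of the data is at most $1/(2n\sigma^2)$, so their total variation distance $d_n$ tends to zero. The risks of any estimator at these two curves sum to at least $(1-d_n)\|\mu-\tilde\mu\|_I$. Under $\mu$, any honest band contains both curves with probability at least $1-2\alpha-d_n$. Hence
$$\mathcal E_n(I)\ge c\,\Omega_I(1/n). \tag{26}$$

Parts (a)–(c) follow from (25), (26) and Theorem 4.1. The final assertion follows from (a) and (c), since $\gamma_\kappa\to1$ as $\kappa\to\infty$. $\square$

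**Remark 5.1.** For $t\ge h$, inequality (21) can be obtained from the window $[t-h,t]$, and so requires no TAC values after time $t$. The exponent $\beta$ is thus available without waiting. Later readings double it for the skins in part (b), but improve it by an arbitrarily small amount for the skins in part (c) when $\kappa$ is large.

**Remark 5.2.** The upper bounds tolerate calibration error. Suppose a calibration experiment supplies a forward map $\hat f$ such that $\sup_{\nu\in\mathcal H}\|\hat f_\nu-f_\nu\|_{[0,T]}\le\delta_n$ on an event of probability $1-\alpha'$. Use $\hat f$ in (23) and add $\delta_n$ to its right side. The proof above gives coverage at least $1-\alpha'-1/n$ and, on that event, width at most $\Omega_I(n^{-\theta/5}+4\delta_n)$. The rates are unchanged whenever $\delta_n$ is bounded by a negative power of $n$.

**Remark 5.3.** We have not determined the best interior exponent at a fixed contrast. For skins with $1\le a\le\kappa$, Theorem 5.1 places it in $[\beta,\gamma_\kappa\beta]$, an interval of length $O(1/\kappa)$ that excludes $2\beta$. The constants, including $c_0$, have not been optimized, and the results do not quantify the loss at the noise levels of present sensors.

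## References

Abramovich, F., Pensky, M. and Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electron. J. Stat.* 7, 1094–1128.

Alessandrini, G. and Escauriaza, L. (2008). Null-controllability of one-dimensional parabolic equations. *ESAIM Control Optim. Calc. Var.* 14, 284–293.

Allayioti, M., Bartroff, J., Goldstein, L., Liu, H., Luczak, S. and Rosen, G. (2020). $M$-estimation and deconvolution in a diffusion model with application to biosensor transdermal blood alcohol monitoring. arXiv:2002.05335.

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22, 607–694.

Backus, G. and Gilbert, F. (1968). The resolving power of gross Earth data. *Geophys. J. R. Astron. Soc.* 16, 169–205.

Carasso, A. (1982). Determining surface temperatures from interior observations. *SIAM J. Appl. Math.* 42, 558–574.

Constantin, P. and Foias, C. (1985). Global Lyapunov exponents, Kaplan–Yorke formulas and the dimension of the attractors for 2D Navier–Stokes equations. *Comm. Pure Appl. Math.* 38, 1–27.

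Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Fabes, E. B. and Stroock, D. W. (1986). A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash. *Arch. Rational Mech. Anal.* 96, 327–338.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* 9, 1141–1164.

Koch, H. and Tataru, D. (2009). Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients. *Comm. Partial Differential Equations* 34, 305–366.

Ladyženskaja, O. A., Solonnikov, V. A. and Ural'ceva, N. N. (1968). *Linear and Quasilinear Equations of Parabolic Type.* American Mathematical Society.

Lebeau, G. and Robbiano, L. (1995). Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20, 335–356.

Lindström, B. (1973). On the vector representations of induced matroids. *Bull. London Math. Soc.* 5, 85–90.

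Martin, P., Rosier, L. and Rouchon, P. (2016). Null controllability of one-dimensional parabolic equations by the flatness approach. *SIAM J. Control Optim.* 54, 198–220.

Miller, K. (1974). Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Rational Mech. Anal.* 54, 105–117.

Stark, P. B. (1992). Inference in infinite-dimensional inverse problems: discretization and duality. *J. Geophys. Res.* 97, 14055–14082.

Tautenhahn, U. (1997). Optimal stable approximations for the sideways heat equation. *J. Inverse Ill-Posed Probl.* 5, 287–307.

Vessella, S. (2008). Quantitative estimates of unique continuation for parabolic equations, determination of unknown time-varying boundaries and optimal stability estimates. *Inverse Problems* 24, 023001.

Wang, M. and Zhang, C. (2026). Observability from measurable sets for heat equations with bounded space-time potentials. arXiv:2611.16811.

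Zhu, X. (2026). Observability from measurable sets for one-dimensional heat equations with bounded spacetime potentials. arXiv:2610.05704.
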